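# Differential Privacy Without Tail Bounds? A Short Proof for Database Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise left by approximate Homomorphic Encryption has a variance that depends on the encrypted data. Ogilvie bounded the Differential Privacy of Gaussian noise with such a dependence, using a case analysis in one dimension and a noncentral chi-squared tail inequality in higher dimensions. We give short, self-contained proofs of both bounds. In each case we write down a third probability density $r$ and check that neighboring output densities satisfy $p\le e^\varepsilon q+\delta r$ at every point.

We also restore a square missing from the printed multivariate bound. The corrected theorem implies the printed one when the ratio $T$ of standard deviations is at most $\sqrt2$. The printed statement is false for large $T$, and an appendix proves it for exactly those $T$ at which it is true.

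**Keywords:** Differential Privacy · Gaussian Mechanism · Homomorphic Encryption

## 1 Introduction

The CKKS Homomorphic Encryption scheme [6] returns the result of a computation together with an error, which is commonly modelled as Gaussian. Gaussian errors are also a standard source of Differential Privacy. Ogilvie [14] connected the two and isolated the obstacle: changing one record changes the width of the error as well as its center. Her main theorem [14, Theorem 3] and its univariate companion [14, Theorem 2] bound the resulting privacy budget.

Our question is: *how little is needed to prove these bounds?*

The logarithm of the ratio of two Gaussian densities is a quadratic polynomial, so a concentration inequality for quadratic forms might seem unavoidable. However, it is enough to dominate the first density by $\delta r$, for some probability density $r$, wherever the ratio is large. A shifted and widened Gaussian does this, and checking it amounts to expanding one square.

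### 1.1 Contributions

We prove the univariate bound as stated (Theorem 1), and the multivariate bound with exactly the constants that the argument of [14] yields, for all parameters (Theorem 2). The only analytic inequality in the multivariate proof is an integrated form of $\ln(1+u)\le u$.

One difference from the printed statement must be made explicit. Theorem 3 of [14] has $\frac12d(T^2-1)$ under its square root, whereas the condition reached in its proof [14, Appendix B.2] rearranges to give $\frac12d(T^2-1)^2$. Our Theorem 2 has the square, so it implies the printed statement for $T\le\sqrt2$. The printed statement cannot be proved for all $T$, as we show by a counterexample. For completeness we also determine its exact range of validity in $T$. That supplement is not needed for Theorems 1 and 2.

### 1.2 Related Work

**Database Dependent Noise.** Noise whose scale depends on the data goes back to the smooth sensitivity framework of Nissim, Raskhodnikova and Smith [13]. The Gaussian case is analyzed through Rényi divergences by Bun, Dwork, Rothblum and Steinke [5], and in higher dimensions by Hendrikx, Mangold and Bellet [9]. That route computes a divergence, bounds it over an admissible range of orders, and converts the result to $(\varepsilon,\delta)$ form. Wei, Lu, Magdon-Ismail and Zikas [15] express the optimal $\delta$ for any two Gaussians through generalized chi-squared distribution functions.

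**Tail Bounds.** The inequality that [14] quotes from [10] is due to Birgé [3], and extends the chi-squared bound of Laurent and Massart [11]. The shortest route to Theorem 2 that we know from existing results applies Bechar's inequality [2, Lemma 0.1] to Eq. (3) below. The proof of that inequality evaluates a moment generating function, bounds its logarithm by a rational function on the interval where it is finite, and then invokes a lemma of Birgé and Massart [4] to turn this into a tail bound. Our argument replaces the integral by an algebraic identity, and the final lemma by balancing $tV+D/t$ over all $t>0$.

**Ideas We Reuse.** The normalization and the estimate (3) come from [14]. Lemma 1 is a form of the standard description of Differential Privacy through $\int(p-e^\varepsilon q)_+$; see for example [1]. Our univariate choice of $r$ encodes the classical proof of the Gaussian tail estimate. Our multivariate choice is an exponential tilt, the change of measure underlying Chernoff's method [7] and the conversion from Rényi privacy [12]. The simplification lies in using this density directly and parametrizing it by its variance. We do not claim a new concentration inequality.

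### 1.3 Paper Outline

Section 2 fixes definitions, and Section 3 contains the complete proofs of both bounds. Section 4 examines the printed bound, with one proof deferred to Appendix A. Sections 5 and 6 give closing remarks.

## 2 Background

### 2.1 Basic Notation

We write $\|\cdot\|$ for the Euclidean norm, and $N(\mu,\Sigma)$ for the Gaussian distribution with mean $\mu$ and covariance $\Sigma$. Throughout, $0<\delta<1$. We will use

$$(1+u)\ln(1+u)\le u+\tfrac12u^2\qquad(u\ge0).\tag{1}$$

Both sides vanish at $0$, and their derivatives satisfy $1+\ln(1+u)\le1+u$.

### 2.2 Differential Privacy

**Definition 1 (see [8]).** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if*

$$\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$$

*for every measurable $S$ and every ordered pair of adjacent databases $\mathcal D,\mathcal D'$.*

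**Lemma 1.** *Let $p,q,r$ be probability densities on $\mathbb R^d$. Suppose $p(z)\le e^\varepsilon q(z)$ whenever $p(z)>\delta r(z)$. Then $\int_Sp\le e^\varepsilon\int_Sq+\delta$ for every measurable $S$.*

*Proof.* We have $p\le e^\varepsilon q+\delta r$ everywhere. Integrate over $S$. ∎

### 2.3 Database Dependent Gaussian Mechanisms

The following definition names the hypotheses of [14].

**Definition 2.** *A $(T,K)$-mechanism outputs, on database $\mathcal D$, a sample from $N(\beta_{\mathcal D},\operatorname{diag}(\rho_{\mathcal D,1}^2,\dots,\rho_{\mathcal D,d}^2))$, with all $\rho_{\mathcal D,i}>0$. For all adjacent $\mathcal D,\mathcal D'$, the quantities*

$$\tau_i=\frac{\rho_{\mathcal D,i}}{\rho_{\mathcal D',i}},\qquad\kappa_i=\frac{\beta_{\mathcal D',i}-\beta_{\mathcal D,i}}{\rho_{\mathcal D,i}}$$

*must satisfy $\tau_i\le T$ for each $i$, and $\|\kappa\|\le K$.*

Adjacency is symmetric, so also $\tau_i\ge1/T$ and $T\ge1$. The statement of [14, Theorem 3] calls the $\rho_{\mathcal D,i}$ the diagonal entries of the covariance matrix, but its proof uses them as standard deviations, as we do.

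## 3 Differential Privacy Analysis

Fix a $(T,K)$-mechanism and an ordered pair of adjacent databases. Apply the bijection $x\mapsto((x_i-\beta_{\mathcal D,i})/\rho_{\mathcal D,i})_i$ to both outputs, which does not affect Definition 1. Their distributions become $N(0,I_d)$ and $N(\kappa,\operatorname{diag}(\tau_i^{-2}))$, with densities $p$ and $q$ satisfying

$$2\ln\frac{p(z)}{q(z)}=\sum_{i=1}^d\Big(\tau_i^2(z_i-\kappa_i)^2-z_i^2-2\ln\tau_i\Big).\tag{2}$$

Put $a=T^2-1\ge0$. As $1/T\le\tau_i\le T$, the sum is at most $T^2\|z-\kappa\|^2-\|z\|^2+2d\ln T$. Hence

$$2\ln\frac{p(z)}{q(z)}\le G(z)+T^2K^2+2d\ln T,\quad\text{where }G(z)=a\|z\|^2-2T^2\kappa\cdot z.\tag{3}$$

By Lemma 1, it remains to choose $r$ and to bound $G$ on the set where $p>\delta r$. We begin in one dimension.

**Theorem 1 ([14, Theorem 2]).** *Let $d=1$ and $D=2\ln\big(\sqrt{2/\pi}\,/\delta\big)>1$. A $(T,K)$-mechanism is $(\varepsilon,\delta)$-differentially private if*

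$$\varepsilon\ge T^2K\sqrt D+\tfrac12T^2K^2+\tfrac12(T^2-1)D+\ln T.$$

*Proof.* Let $r(z)=\frac12|z|e^{(D-z^2)/2}$ for $|z|>\sqrt D$, and $r(z)=0$ otherwise. This integrates to $1$. For $|z|>\sqrt D>1$ we have $\delta r(z)=|z|p(z)\ge p(z)$. So $p(z)>\delta r(z)$ forces $|z|\le\sqrt D$, and then $G(z)\le aD+2T^2K\sqrt D$. By (3), $p(z)\le e^\varepsilon q(z)$, and Lemma 1 applies. ∎

For the main theorem we take $r$ to be Gaussian.

**Theorem 2 ([14, Theorem 3], with the square restored).** *Let $D=2\ln(1/\delta)$. A $(T,K)$-mechanism in dimension $d$ is $(\varepsilon,\delta)$-differentially private if*

$$\varepsilon\ge\sqrt{\Big(\tfrac12d(T^2-1)^2+T^4K^2\Big)D}+\tfrac12T^2K^2+\tfrac12(T^2-1)(D+d)+d\ln T.\tag{4}$$

*Proof.* Let $V=\frac12da^2+T^4K^2$. If $V=0$ then $p=q$ and we are done. Otherwise put $t=\sqrt{D/V}$ and $s=1+ta$, and let $r$ be the density of $N(-tT^2\kappa,\,sI_d)$. Expanding the square, and then using (1) with $u=ta$,

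$$\begin{aligned}
2s\ln\frac{p(z)}{r(z)}&=d\,s\ln s+\|z+tT^2\kappa\|^2-s\|z\|^2\\
&=d\,s\ln s+t^2T^4\|\kappa\|^2-tG(z)\\
&\le tad+t^2V-tG(z).
\end{aligned}$$

If $p(z)>\delta r(z)$, the left side exceeds $-sD=-D-taD$. Therefore

$$G(z)<a(D+d)+tV+\frac Dt=a(D+d)+2\sqrt{VD}.$$

By (3) and (4), $p(z)\le e^\varepsilon q(z)$, and Lemma 1 applies. ∎

*Remark 1.* The density $r$ is proportional to $p\,e^{\lambda G}$ with $\lambda=t/(2s)$. In terms of the usual Chernoff parameter $\lambda$, one has to optimize a rational function subject to $2a\lambda<1$. In terms of $t$, the constraint disappears and only $tV+D/t$ remains.

*Remark 2.* The proof also covers correlated noise. Suppose the covariances are positive definite, with $\Sigma_{\mathcal D}\preceq T^2\Sigma_{\mathcal D'}$ and $\|\Sigma_{\mathcal D}^{-1/2}(\beta_{\mathcal D'}-\beta_{\mathcal D})\|\le K$ for all adjacent pairs. Whitening the first output and rotating to diagonalize the second gives densities $p,q$ of the same form as above.

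The version used for ridge regression in [14] follows, with the same correction.

**Corollary 1.** *Theorem 2 remains true if the hypothesis $\|\kappa\|\le K$ is replaced by $\delta_f/\rho\le K$, where $\delta_f$ bounds $\|\beta_{\mathcal D}-\beta_{\mathcal D'}\|$ over adjacent pairs and $\rho>0$ is a lower bound for every $\rho_{\mathcal D,i}$.*

*Proof.* We have $\|\kappa\|\le\delta_f/\rho$. ∎

## 4 Case Study: The Printed Bound

The condition printed in the version of [14] that we follow is $\varepsilon>\varepsilon_0$, where $D=2\ln(1/\delta)$, $a=T^2-1$ and

$$\varepsilon_0=\sqrt{\big(\tfrac12da+T^4K^2\big)D}+\tfrac12T^2K^2+\tfrac12a(D+d)+d\ln T.\tag{5}$$

**Small $T$.** If $T\le\sqrt2$ then $a^2\le a$, so Theorem 2 implies the printed statement. For $1<T<\sqrt2$ it gives a strictly smaller budget.

**A Counterexample.** Take $d=4$, $T=20$, $K=0$ and $\delta=e^{-20}$. Let two adjacent databases produce $N(0,I_4)$ and $N(0,I_4/400)$. Then

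$$\varepsilon_0=\sqrt{31920}+8778+4\ln20<9000.$$

A standard Gaussian $Z$ in $\mathbb R^4$ has $\Pr[\|Z\|^2>x]=(1+x/2)e^{-x/2}$. The set $\{\|z\|^2>46\}$ therefore has probabilities $24e^{-23}$ and $9201e^{-9200}$ under the two distributions. Since $e^3<21$,

$$e^{9000}\cdot9201e^{-9200}+e^{-20}<22e^{-23}<24e^{-23}.$$

So the mechanism is not $(9000,\delta)$-differentially private.

**The Exact Range.** Appendix A locates the boundary between these two cases.

**Proposition 1.** *Fix $T>1$. The condition $\varepsilon>\varepsilon_0$ guarantees $(\varepsilon,\delta)$-differential privacy of all $(T,K)$-mechanisms, for all $d,K,\delta$, if and only if*

$$(1+ta)\ln(1+ta)\le ta+\tfrac12t^2a+4t\ln T\quad\text{for all }t>0.\tag{6}$$

*This holds precisely for $T\le T_*$, where $T_*$ is a constant in $[\sqrt2,\sqrt7)$.*

Numerically $T_*\approx2.49$. No proof relies on this value.

## 5 Conclusion

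Both privacy bounds for database dependent Gaussian noise follow from a pointwise comparison with one explicit density. This removes the analysis of quadratic roots from the univariate proof, and the noncentral chi-squared inequality from the multivariate one. It also avoids dividing by $T^2-1$, so the ordinary Gaussian mechanism is covered by the same calculation.

## 6 Further Work

**Revisiting the Experiments.** The term $\frac12dD(T^2-1)$ is reported in [14] to contribute heavily to the budget in late iterations, where $T$ is near $1$. Restoring the square multiplies this term by $T^2-1$, so those budgets are worth recomputing. We have not done so.

**The Noise Model.** The theorems concern exactly Gaussian outputs. Their application to CKKS still rests on the noise heuristics used in [14].

## A Proof of Proposition 1

Throughout, $s=1+ta$.

**Sufficiency.** Assume (6). Put $V_0=\frac12da+T^4K^2$ and $t=\sqrt{D/V_0}$. We repeat the proof of Theorem 2, now keeping the individual $\tau_i$. Let $w_i=1+t(T^2-\tau_i^2)\ge1$, and let $r$ be the Gaussian density with independent coordinates of mean $-t\tau_i^2\kappa_i/w_i$ and variance $s/w_i$. By (2), all terms involving $z$ cancel in

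$$2t\ln\frac pq+2s\ln\frac pr=\sum_{i=1}^d\Big(t\tau_i^2\kappa_i^2+\frac{t^2\tau_i^4\kappa_i^2}{w_i}+s\ln s-g(2\ln\tau_i)\Big),\tag{7}$$

where $g(y)=ty+s\ln\big(1+t(T^2-e^y)\big)$. We have

$$g'(y)=\frac{t(s+t)(1-e^y)}{1+t(T^2-e^y)}.$$

For $0\le y\le2\ln T$ this gives $0\le g'(-y)\le-g'(y)$, because $1-e^{-y}\le e^y-1$ and the denominator is positive and decreasing. Integrating, $g(-y)\ge g(y)\ge g(2\ln T)=2t\ln T$. Thus $g(2\ln\tau_i)\ge2t\ln T$ for every $i$.

Together with (6), this bounds (7) by $t(T^2K^2+da+2d\ln T)+t^2V_0$. Wherever $p>\delta r$, it follows that

$$2\ln\frac pq<T^2K^2+a(D+d)+2d\ln T+tV_0+\frac Dt=2\varepsilon_0,$$

and Lemma 1 applies.

**Necessity.** Suppose (6) fails at some $t>0$. Take $K=0$, and let $p,q,r$ be the densities of $N(0,I_d)$, $N(0,T^{-2}I_d)$ and $N(0,sI_d)$. The first two are the outputs of a $(T,0)$-mechanism on two adjacent databases. Put $x=ta-\ln s>0$. If $Z$ has density $r$, then $\|Z\|^2/d\to s$ in probability as $d\to\infty$. Hence, in probability,

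$$\frac2d\ln\frac{p(Z)}{r(Z)}\to-x,\qquad\frac2d\ln\frac{p(Z)}{q(Z)}\to as-2\ln T.$$

For a fixed $\eta>0$, choose $\delta$ so that $D=d(x+\eta)$, and let $\varepsilon=\varepsilon_0+1$. Using $2\sqrt{daD/2}\le tda/2+D/t$,

$$\frac{2\varepsilon_0}d\le\frac{ta}2+a+2\ln T+\frac{s(x+\eta)}t=as-2\ln T-\frac{s\ln s-ta-\frac12t^2a-4t\ln T-s\eta}{t}.$$

As (6) fails at $t$, we can fix $\eta$ small enough that the last fraction is positive. It does not depend on $d$. So for large $d$, the set $S=\{p\ge4\delta r\}\cap\{p\ge2e^\varepsilon q\}$ has $\int_Sr>\frac12$. Then

$$\int_S(p-e^\varepsilon q)\ge\frac12\int_Sp\ge2\delta\int_Sr>\delta,$$

and privacy fails.

**The Threshold.** Substituting $u=ta$ and dividing by $u$, condition (6) becomes

$$\frac{(1+u)\ln(1+u)}u\le1+\frac u{2a}+\frac{2\ln(1+a)}a\quad\text{for all }u>0.$$

The right side is continuous and decreasing in $a$. The condition holds at $a=1$ by (1), and fails at $a=u=6$ because $5\ln7>9$. It therefore holds exactly on an interval $(0,a_*]$ with $1\le a_*<6$, and we set $T_*=\sqrt{1+a_*}$. ∎
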